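# Net Score Statistics Without Representation Theorems: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondents who care about the outcome of a poll may misreport in order to move it. Riley characterized the continuous, neutral, and anonymous statistics of binary opinions and peer predictions that are implementable, without payments, in interim rationalizable strategies. Each is a function of the vote plus a signed sum of proper scores. His proof uses representation theorems for scoring rules and an argument with supporting lines of convex functions.

This paper gives a short proof that needs neither. As in Riley's argument, agents may hold any belief consistent with their prediction, and best replies are assumed to exist. The converse holds under his conditions of strict inequality or partial honesty. One correction is unavoidable: the scores are weighted by a finite atomless measure, which need not have the density that the original statement asserts. The density exists exactly when the statistic is locally absolutely continuous in each prediction.

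## 1 Introduction

A committee asked whether a policy worked can be polled twice over: once on what each member thinks, and once on what each expects the others to think. The second answer is useful when the majority may be wrong. It also gives members who want their side to prevail a second thing to lie about.

Theorem 1 of Riley (n.d.) describes the ways of combining these answers that withstand such lies. Under continuity and two symmetry requirements, the statistic must be a *net score statistic*. It starts from a base score determined by the vote, adds a proper score for each prediction made on one side, and subtracts one for each prediction made on the other. The base score must also rise quickly enough with the vote.

I prove this characterization in two steps. The first considers an agent who puts a small probability on an arbitrary profile of her peers and the rest on two fixed unanimous profiles. Comparing two such agents gives the scoring formula at the arbitrary profile, with a weight determined by the unanimous profiles alone. The integral form and the absence of interactions between predictions thus come from one computation. The second step attaches to each vote count an interval of predictions. Incentive compatibility makes these intervals meet pairwise, and a common point gives the condition on the base score. The converse follows by exhibiting a lottery over reports with the true opinion that dominates a given lie.

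The first step produces a measure where Riley has a density. Proposition 1 shows that the statement with a density fails for every number of agents $n\ge2$. I therefore prove the corrected statement for all continuous statistics, and recover the original for exactly those statistics for which it is true.

### 1.1 Related Literature

**Peer Prediction Without Payments.** Eliciting an opinion together with a prediction of others' opinions goes back to Prelec (2004). The model and the characterization are due to Riley (n.d.). I keep three ideas from his proof: the reduction to incentive compatibility, the use of extreme predictions by other agents to isolate the base score, and the two rounds of deletion in the converse. His proof first obtains a weight for each agent that may depend on the others' predictions, then argues that dependence away, and finally bounds four concave functions by supporting lines. None of these stages is needed here. Riley (2016) contains a later essay on decisions in biased crowds. I have not seen its text, so my comparison is with the paper.

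**Scoring Rules and Envelope Arguments.** Integral representations of proper scores appear in Savage (1971) and Schervish (1989). Ehm et al. (2016, Theorem 1b) give one for the mean with a general mixing measure. I do not invoke these results, but the technique of squeezing an increment between two incentive constraints is standard, as in Myerson (1981). The idea that overlapping sets of beliefs force an envelope formula to hold state by state appears in Lopomo, Rigotti, and Shannon (2021). Ollár and Penta (2017, 2024) study design under moment restrictions on beliefs and robust forms of revenue equivalence. The fact about intervals used in the second step is Helly's theorem on the line.

## 2 Design Setting

There are $n\ge2$ agents; write $N=n-1$. Agent $i$'s type consists of an opinion $x_i\in\{a,b\}$ and a prediction $p_i\in(0,1)$. Let $\bar x$ be the share of all agents with opinion $a$, and $\bar x_{-i}$ the share among agents other than $i$.

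From one agent's point of view, $w$ denotes a profile of the other $N$ types and $y(w)$ the share of opinion $a$ in $w$. A belief $\pi$ over $w$ is *consistent* with the prediction $p_i$ if $\mathrm E_\pi\, y(w)=p_i$. All consistent beliefs are allowed, including correlated ones.

A *test statistic* is a real-valued function $S(x,p)$ of the type profile. It is *continuous* if it is continuous in $p$ for each $x$. Agents with opinion $a$ maximize the expected outcome, and agents with opinion $b$ minimize it.

**Definition 1 (Symmetries).** *$S$ is anonymous if it is invariant under permutations of the agents. It is neutral if it changes sign when every opinion is reversed and every $p_i$ is replaced by $1-p_i$.*

**Definition 2 (Partial Honesty).** *An agent is partially honest if, between two reports with equal expected utility, she strictly prefers one that states her true opinion to one that does not.*

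## 3 Rationalizably-Implementable Test Statistics

A mechanism gives each agent a set of messages and maps each message profile $m$ to a real outcome $g(m)$. A *conjecture* of an agent is a joint distribution of the others' types and messages whose marginal on types is consistent with her prediction. For each type, repeatedly delete the messages that are not best replies to any conjecture concentrated on surviving messages. The messages that are never deleted are *interim rationalizable* (see Dekel et al., 2007).

**Definition 3 (Implementation).** *A mechanism implements $S$ if:*

*(i) $g(m)=S(x,p)$ whenever each $m_i$ is rationalizable for $(x_i,p_i)$; and*

*(ii) for each type and each finitely supported consistent belief $\pi$, some rationalizable message is a best reply to a conjecture that has marginal $\pi$ and is concentrated on rationalizable messages.*

Clause (ii) is the customary requirement that best replies exist (compare Bergemann and Morris, 2011). Without some such clause, a mechanism with no best replies would implement every statistic. Riley does not list it, but his necessity proof uses it when it takes a rationalizable message to be optimal under an arbitrary consistent belief. It is automatic when every type has a rationalizable message, message sets are compact, and $g$ is continuous.

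Given a finite, nonnegative, atomless Borel measure $\mu$ on $[0,1]$ and a function $\kappa:[0,1]\to\mathbb R$, put

$$
R(r,y)=\int_0^r (y-t)\,d\mu(t),\qquad y_k=\frac kN,\qquad \Delta_k=\kappa\Big(\frac{k+1}{n}\Big)-\kappa\Big(\frac kn\Big),
$$

for $r,y\in[0,1]$ and $k=0,\dots,N$. Here $R(r,y)$ scores the prediction $r$ against the realized share $y$, and $\Delta_k$ is the effect of one more vote on the base score $\kappa$.

**Theorem 1.** *Let $n\ge 2$. If a continuous, neutral, and anonymous statistic $S$ is implementable, then*

$$
S(x,p)=\kappa(\bar x)+\sum_{i:\,x_i=a}R(p_i,\bar x_{-i})-\sum_{i:\,x_i=b}R(1-p_i,\,1-\bar x_{-i}) \tag{1}
$$

*for a finite, nonnegative, atomless measure $\mu$ and a function $\kappa$ such that*

1. *$\kappa(1-v)=-\kappa(v)$ for all $v\in[0,1]$, and*
2. *there are $z_1,z_2\in[0,1]$ such that, for $k=0,\dots,\lceil n/2-1\rceil$,*

$$
\Delta_k\ \ge\ \max\big\{-R(z_1,y_k),\ \ -R(1,y_k)-R(z_2,1-y_k)\big\}.
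$$

*Conversely, every statistic of this form is implementable if the inequalities in condition 2 are strict or if agents are partially honest.*

*The measure has the form $d\mu=\xi(t)\,dt$ if and only if $S$ is locally absolutely continuous in each prediction separately.*

With $d\mu=\xi(t)\,dt$, formula (1) and the two conditions are Riley's. (His display omits the comma between the two entries of the maximum.) His statement therefore holds as written for all continuously differentiable or locally Lipschitz statistics, for example. Continuity alone is not enough.

**Proposition 1.** *For every $n\ge2$ there is a continuous, neutral, anonymous, and implementable statistic that cannot be written in the form (1) with $d\mu=\xi(t)\,dt$ for any Lebesgue-measurable $\xi\ge0$.*

## 4 Conclusion

The characterization rests on two families of beliefs. Beliefs supported on at most three profiles determine how predictions enter the statistic, and beliefs supported on at most two vote counts determine how steep the base score must be. The proof also interprets the constants in condition 2. An agent with opinion $a$ can replace any false vote, at no loss, by a true vote accompanied by a random choice between the predictions $z_1$ and $z_2$.

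## Appendix

Write $F(r)=\mu([0,r])$. Two properties of $R$ are immediate from its definition:

- $R(r,y)$ is affine in $y$ with slope $F(r)$.
- $R(r,y)$ is continuous in $r$, nondecreasing on $[0,y]$, and nonincreasing on $[y,1]$.

Both directions of the theorem use the quantity

$$
H_k(z,r)=\Delta_k+R(z,y_k)+R(r,1-y_k).
$$

Suppose $S$ has the form (1), and exactly $k$ of the other agents report $a$ in $w$. Let $\tilde p_j$ be $p_j$ if $x_j=a$ and $1-p_j$ if $x_j=b$. Changing one vote from $b$ to $a$ raises every other agent's signed score by $F(\tilde p_j)/N$, so

$$
S((a,z),w)-S((b,1-r),w)=H_k(z,r)+\frac1N\sum_{j\ne i}F(\tilde p_j). \tag{2}
$$

Under condition 1 we have $\Delta_{N-k}=\Delta_k$. Condition 2 then says

$$
H_k(z_1,0)\ge0\ \text{ when } y_k\le\tfrac12,\qquad H_k(z_2,1)\ge0\ \text{ when } y_k\ge\tfrac12, \tag{3}
$$

where the second part comes from replacing $k$ by $N-k$.

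### Proof of Theorem 1: Necessity

Let $\pi$ be a finitely supported belief with $\mathrm E_\pi\,y(w)=q\in(0,1)$. By Definition 3(ii), each of the types $(a,q)$ and $(b,q)$ has a rationalizable best reply to a conjecture with marginal $\pi$. Either could instead send a rationalizable message of any other type $\tau$. By Definition 3(i), this gives

$$
\mathrm E_\pi S((b,q),w)\ \le\ \mathrm E_\pi S(\tau,w)\ \le\ \mathrm E_\pi S((a,q),w). \tag{4}
$$

*Step 1: The formula.* Write $u(r,w)=S((a,r),w)$. By anonymity, this is the same function for every agent. Fix profiles $w_0,w_1$ with $y(w_0)=0$ and $y(w_1)=1$, and set

$$
s(r)=u(r,w_1)-u(r,w_0).
$$

Take any profile $w$, with $y=y(w)$, and any $\varepsilon\in(0,\frac12)$. For $q\in[\varepsilon,1-\varepsilon]$, consider the belief that puts probability $\varepsilon$ on $w$, probability $q-\varepsilon y$ on $w_1$, and the rest on $w_0$. It is consistent with $q$. Under it, the report $(a,r)$ has expected outcome $q\,s(r)+c(r)$, where

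$$
c(r)=\varepsilon\,[u(r,w)-y\,s(r)]+(1-\varepsilon)\,u(r,w_0)
$$

does not depend on $q$. For $\varepsilon\le r<r'\le1-\varepsilon$, applying (4) with $q=r$ and with $q=r'$ gives

$$
r\,[s(r')-s(r)]\ \le\ c(r)-c(r')\ \le\ r'\,[s(r')-s(r)].
$$

Since $\varepsilon$ is arbitrary, the continuous function $s$ is nondecreasing on $(0,1)$. Let $\mu$ be its Stieltjes measure, which is atomless. Summing the inequalities over finer and finer partitions of $[r,r']$ yields

$$
c(r')-c(r)=-\int_r^{r'}t\,d\mu(t).
$$

The right side does not involve $w$. When $w=w_0$ we have $c=u(\cdot,w_0)$, so $u(\cdot,w_0)$ has these increments. By the formula for $c$, so does $u(\cdot,w)-y\,s(\cdot)$ for every $w$. Hence, for all $0<r<r'<1$,

$$
u(r',w)-u(r,w)=\int_r^{r'}\big(y(w)-t\big)\,d\mu(t). \tag{5}
$$

To see that $\mu$ is finite, apply (4) to the belief with probability $q$ on $w_1$ and $1-q$ on $w_0$. It shows that $q\,s(r)+u(r,w_0)$ is bounded in $r$. Subtracting the cases $q=\frac13$ and $q=\frac23$ shows that $s$ is bounded. Extend $\mu$ to $[0,1]$ with no mass at the endpoints.

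By (5), $S((a,r),w)-R(r,y(w))$ does not depend on $r$. By neutrality, neither does $S((b,r),w)+R(1-r,1-y(w))$. So the difference between $S$ and the signed sum of scores in (1) depends on no prediction. This difference is anonymous and neutral, and therefore equals $\kappa(\bar x)$ with $\kappa(1-\bar x)=-\kappa(\bar x)$. Extending $\kappa$ by linear interpolation gives (1) and condition 1.

*Step 2: The base score.* Let $\rho$ be a distribution on $\{0,\dots,N\}$ with $q=\mathrm E_\rho\,y_k\in(0,1)$. Consider the belief under which the number of others holding $a$ has law $\rho$ and every $\tilde p_j$ equals $\eta\in(0,1)$. By (4) and (2), $\mathrm E_\rho H_k(q,r)+F(\eta)\ge0$ for all $r\in(0,1)$. Letting $\eta\to0$ gives

$$
\mathrm E_\rho\, H_k(q,r)\ge0,\qquad\text{where } q=\mathrm E_\rho\,y_k. \tag{6}
$$

By continuity, (6) holds for every distribution $\rho$ and every $r\in[0,1]$.

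Fix $r$ and let $I_k=\{z\in[0,1]:H_k(z,r)\ge0\}$. Since $R(\cdot,y_k)$ is continuous and unimodal, $I_k$ is a closed interval. It contains $y_k$, by (6) for a point mass.

Suppose $I_k$ and $I_l$ were disjoint, and pick $q$ in the gap between them. Then $q$ lies between $y_k$ and $y_l$, so $q=\mathrm E_\rho\, y_j$ for some $\rho$ supported on $\{k,l\}$. But $H_k(q,r)$ and $H_l(q,r)$ are both negative, contradicting (6).

The intervals therefore meet pairwise, and the largest of their left endpoints lies in all of them. Call this point $z_1$ when $r=0$ and $z_2$ when $r=1$. This proves (3), which is condition 2.

*The density.* For any representation (1), $s$ and $F$ differ by a constant on $(0,1)$. If $S$ is locally absolutely continuous in each prediction, then so is $s$, and $\mu$ has a density. Conversely, if $\mu$ has a density, each $R(\cdot,y)$ is absolutely continuous, and so is $S$ in each prediction. ∎

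### Proof of Theorem 1: Sufficiency

Use the direct mechanism with messages in $\{a,b\}\times[0,1]$ and outcome given by (1). It is neutral by condition 1, so it suffices to consider an agent with opinion $a$. Since

$$
H_k(z,r)-H_{N-k}(z,r)=(2y_k-1)\,\big(F(z)-F(r)\big)
$$

and $F(0)\le F(z)\le F(1)$, both inequalities in (3) extend to every $k$. They remain strict if condition 2 is strict.

*Round 1: Opinions.* Consider a false report $(b,1-r)$. Put $\lambda=F(r)/F(1)$, or $\lambda=0$ if $\mu=0$. Because $v-t$ decreases in $t$, its $\mu$-average over $[0,r]$ is at least its $\mu$-average over $[0,1]$. Thus $R(r,v)\ge\lambda R(1,v)$ for every $v$, and this is trivially true when $F(r)=0$. Hence, for every $k$,

$$
(1-\lambda)H_k(z_1,r)+\lambda H_k(z_2,r)\ \ge\ (1-\lambda)H_k(z_1,0)+\lambda H_k(z_2,1)\ \ge\ 0 .
$$

By (2), sending $(a,z_1)$ with probability $1-\lambda$ and $(a,z_2)$ with probability $\lambda$ does at least as well as $(b,1-r)$ against every message profile. It does strictly better if condition 2 is strict. So under either hypothesis of the theorem, and for any conjecture, one of these two reports is strictly preferred to $(b,1-r)$. All false opinions are deleted.

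*Round 2: Predictions.* Against any conjecture under which the others state their true opinions, the expected reported share of $a$ among them is $p_i$. The expected outcome of $(a,z)$ is then $R(z,p_i)$ plus a term independent of $z$, so the truthful report is a best reply. Applying this to conjectures under which the others are fully truthful shows, by induction, that truthful reports survive every round. It also verifies Definition 3(ii).

Any other report $(a,z)$ that survives the second round satisfies $R(z,p_i)=R(p_i,p_i)$. Then $\mu$ has no mass between $z$ and $p_i$, so $R(z,y)=R(p_i,y)$ for all $y$. Every rationalizable profile therefore gives the same value in (1) as the truthful profile, which is Definition 3(i). ∎

### Proof of Proposition 1

Define $S$ by (1), with $\mu$ the Cantor probability measure and $\kappa(v)=3n(v-\frac12)$. This statistic is continuous, neutral, and anonymous. Since $\Delta_k=3$ and $|R|\le1$, condition 2 holds strictly, so $S$ is implementable by Theorem 1.

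With $w_0,w_1$ as above, the function

$$
r\mapsto S((a,r),w_1)-S((a,r),w_0)
$$

is the Cantor function plus a constant. In a representation with a weight $\xi$, it would be $\int_0^r\xi(t)\,dt$ plus a constant, and hence locally absolutely continuous on $(0,1)$. The Cantor function is not. ∎

## Bibliography

Bergemann, D. and Morris, S. 2011. Robust implementation in general mechanisms. *Games and Economic Behavior 71,* 2, 261–281.

Dekel, E., Fudenberg, D., and Morris, S. 2007. Interim correlated rationalizability. *Theoretical Economics 2,* 1, 15–40.

Ehm, W., Gneiting, T., Jordan, A., and Krüger, F. 2016. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B 78,* 3, 505–562. arXiv:1503.08195.

Lopomo, G., Rigotti, L., and Shannon, C. 2021. Uncertainty in mechanism design. Working paper.

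Myerson, R. B. 1981. Optimal auction design. *Mathematics of Operations Research 6,* 1, 58–73.

Ollár, M. and Penta, A. 2017. Full implementation and belief restrictions. *American Economic Review 107,* 8, 2243–2277.

Ollár, M. and Penta, A. 2024. Incentive compatibility and belief restrictions. TSE Working Paper 24-1558.

Prelec, D. 2004. A Bayesian truth serum for subjective data. *Science 306,* 462–466.

Riley, B. n.d. Incentive-compatible inference from subjective opinions without common belief systems. Manuscript, University of Illinois at Urbana-Champaign.

Riley, B. 2016. *Essays in Information Elicitation and Market Design.* Ph.D. dissertation, University of Illinois at Urbana-Champaign.

Savage, L. J. 1971. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association 66,* 336, 783–801.

Schervish, M. J. 1989. A general method for comparing probability assessors. *The Annals of Statistics 17,* 4, 1856–1879.
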